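\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Proof of Hub Recovery in\\ Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hub of a Gaussian graphical model is a variable whose column in the precision matrix is much longer than the non-hub columns. S\'anchez G\'omez, Mo, Zhao and Liu showed that their inverse principal components method (IPC-HD) recovers the hubs from the trailing eigenvectors of a covariance estimator. In this paper, we give a short and self-contained proof of their recovery theorem. One matrix identity shows that the estimated eigenvectors yield a good low-rank approximation of the true precision matrix, and a dimension count shows that any such approximation locates the hubs. The only perturbation result we quote is Weyl's inequality. The proof has explicit constants, shows that one of the original hypotheses is redundant, and raises the admissible estimation error from order $p^{-(1-\beta)}$ to order $p^{-(1-\beta)/2}$, where $p$ is the dimension and $p^\beta$ is the hub separation rate.
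\end{abstract}

\section{Introduction}

A Gaussian graphical model records the conditional dependence among $p$ variables in the precision matrix $\Theta=\Sigma^{-1}$. In applications such as gene expression studies, the object of interest is often a small set of strongly connected variables, called hubs. Hero and Rajaratnam \cite{HR} screen for hubs with partial correlations. Tan et al.\ \cite{Tan} and McGillivray et al.\ \cite{MKS} estimate the whole graph with penalties that favor hubs.

S\'anchez G\'omez, Mo, Zhao and Liu \cite{SMZL} introduced a spectral method, \emph{inverse principal components for hub detection} (IPC-HD). A related method for several populations appears in \cite{JIC}. The main guarantee for IPC-HD, \cite[Theorem 2]{SMZL}, states that it recovers the hub set exactly from any sufficiently accurate covariance estimator. The development in \cite{SMZL} has three stages. Hubs are shown to force a spike in the spectrum of $\Theta$. They are then shown to dominate the leading eigenvectors of $\Theta$, under an influential signal condition. Finally, matrix perturbation theory carries these facts over to the sample.

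In this paper, we pass in one step from the estimated eigenvectors to the columns of $\Theta$. If $\hS=\Sigma+E$, then
\begin{equation}\label{eq:identity}
\Theta\hS=I+\Theta E .
\end{equation}
Hence $\Theta$ is comparatively small on the eigenspaces where $\hS$ is bounded away from zero. The remaining eigenvectors of $\hS$ therefore account for most of every long column of $\Theta$, and this is enough to find the hubs. The argument uses neither of the two population results of \cite{SMZL}, nor the influential signal condition, nor an eigenvector perturbation theorem. It also gives a stronger conclusion. For the sample covariance, the sufficient sample size drops from order $p^{3-2\beta}$ to order $p^{2-\beta}$.

The ingredients have close relatives in numerical linear algebra. Dividing a residual by the separated part of a spectrum is the idea behind the theorems of Davis and Kahan \cite{DK}. Drineas and Ipsen \cite{DI} study the error of a low-rank approximation as a quantity distinct from subspace angles, and our Lemma~\ref{lem} can also be deduced from their Theorem~6. Tran and Vishnoi \cite{TV} give perturbation bounds for low-rank approximations of an inverse. Our contribution is the direct route to hub recovery through \eqref{eq:identity}. The proofs of \cite{SMZL} are in a separate supplement that we have not seen, so our comparison is with the route laid out in its main text. We know of no other proof of the theorem.

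Section~\ref{sec:framework} relates hubs to low-rank approximation, and Section~\ref{sec:method} recalls IPC-HD. Section~\ref{sec:theory} states the recovery theorem and its consequences, and Section~\ref{sec:discussion} discusses its limits. All proofs are in the Supplementary Materials at the end. The complete proof of the recovery theorem consists of display \eqref{eq:basic} and Section~\ref{sup:main}.

\section{Hubs and Low-Rank Approximation}\label{sec:framework}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $e_1,\dots,e_p$ is the standard basis of $\mathbb{R}^p$. The precision matrix $\Theta=\Sigma^{-1}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and corresponding orthonormal eigenvectors $v_1,\dots,v_p$. We usually suppress dependence on $p$. Weyl's inequality \cite[Section 4.3]{HJ} is the fact that the $i$-th smallest eigenvalues of two symmetric matrices $M$ and $M'$ differ by at most $\|M-M'\|$.

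\subsection{Motivation}

Take a unit vector $u$ and let $\Theta=I+p\,uu^\top$, so that $\Sigma=I-\frac{p}{p+1}uu^\top$. The matrix $\hS=I-uu^\top$ is within $1/(p+1)$ of $\Sigma$, but it is singular, so we cannot learn about $\Theta$ by inverting it. We can still multiply by it. The product $\Theta\hS=\Theta(I-uu^\top)$ has norm $1$, whereas $\|\Theta\|=p+1$. Thus the $k$-th column of $\Theta$ has length $(p+1)|u_k|$ up to an error of at most $1$, and the long columns can be read from the trailing eigenvector $u$ of $\hS$. The general proof follows this computation.

\subsection{Weighted Degrees and Hub Sets}

The weighted degree of variable $k$ is $\alpha_k=\|\Theta e_k\|^2$. For a non-empty proper subset $\cH$ of $\{1,\dots,p\}$, put
\[
r=|\cH|,\qquad a=\min_{h\in\cH}\|\Theta e_h\|,\qquad b=\max_{k\notin\cH}\|\Theta e_k\| .
\]

\begin{definition}[Hub Set, \cite{SMZL}]
For $1\le c_0\le\tau$, the set $\cH$ is a \emph{$(\tau,c_0)$-set of hubs} if $a^2\ge\tau b^2$ and $\alpha_h\le c_0a^2$ for all $h\in\cH$.
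\end{definition}

Every column of $\Theta$ has length between $\lambda_p$ and $\lambda_1$, and $\lambda_1^2\le\operatorname{tr}\Theta^2=\sum_k\alpha_k$. A $(\tau,c_0)$-set of hubs therefore satisfies
\begin{equation}\label{eq:basic}
\lambda_p\le b\le a/\sqrt{\tau},\qquad a\le\lambda_1\le a\sqrt{rc_0+p/\tau}.
\end{equation}

\subsection{Hubs and Projections}

The following lemma says that if $\Theta\Pi$ is close to $\Theta$, then the columns of the projection $\Pi$ have roughly the same relative lengths as those of $\Theta$. The projection need not commute with $\Theta$.

\begin{lemma}\label{lem}
Let $\Pi$ be an orthogonal projection of rank $s\ge1$, and let $d=\|\Theta(I-\Pi)\|$. Then every unit vector $x$ satisfies
\[
\lambda_s\|\Pi x\|-2d\;\le\;\|\Theta x\|\;\le\;\lambda_1\|\Pi x\|+d .
\]
\end{lemma}

This is all that Section~\ref{sec:theory} needs. For completeness, we also prove the two population results, Proposition~1 and Theorem~1 of \cite{SMZL}. Their proofs are direct computations, for which we claim no novelty.

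\begin{prop}\label{prop:spike}
Fix $r$. Suppose that for each large $p$ the matrix $\Theta$ has a $(\tau_p,c_0)$-set of $r$ hubs, and that $\lambda_{r+1}^2=o(\tau_p)\cdot\frac{1}{p-r}\sum_{i>r}\lambda_i^2$. Then every subsequence of dimensions has a further subsequence along which, for some fixed $1\le s\le r$, the ratio $\lambda_1/\lambda_s$ is bounded and $\lambda_s/\lambda_{s+1}\to\infty$.
\end{prop}

Given $s$, the influence measure of variable $k$ is $\omega_k=\sum_{i\le s}v_{ik}^2$. Write $\omega_{\min}=\min_{h\in\cH}\omega_h$.

\begin{thm}\label{thm:population}
Let $\cH$ be a $(\tau,c_0)$-set of $r$ hubs and let $1\le s<p$. Suppose that $\lambda_1\le K\lambda_s$ and that the influential signal condition
\begin{equation}\label{eq:signal}
(\lambda_{s+1}/\lambda_1)^2\le c_2\,\omega_{\min}
\end{equation}
holds. Then, with $B=K^2(1+c_2)$,
\[
\max_{h\in\cH}\omega_h\le c_0B\,\omega_{\min},\qquad
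\max_{k\notin\cH}\omega_k\le\frac{B}{\tau}\,\omega_{\min},\qquad
\omega_{\min}\ge\frac{\min\{1,\tau/p\}}{(1+c_2)(1+rc_0)} .
\]
\end{thm}

Two details differ from the wording of \cite{SMZL}. Proposition~\ref{prop:spike} passes to a subsequence. Theorem~\ref{thm:population} separates the influence measures by a constant multiple of $\tau$, which agrees with the displayed conclusion of \cite[Theorem 1]{SMZL}, although the sentence before that display has $\tau$ itself. Examples in Section~\ref{sup:population} show that both qualifications are necessary. Neither affects the recovery theorem.

\section{Methodology}\label{sec:method}

We recall IPC-HD from \cite[Algorithm 1]{SMZL}. Its inputs are a symmetric estimator $\hS$ of $\Sigma$, a regularizer $\rho>0$ and a threshold $\kappa\in(0,1]$. The estimator may be singular or indefinite. List its eigenvalues in increasing order, $\hmu_1\le\dots\le\hmu_p$, with orthonormal eigenvectors $\hv_1,\dots,\hv_p$.

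The method first chooses a number of components $\hs$. The \emph{over-estimated} choice is $\hs=S:=\lfloor p/5\rfloor$. The \emph{data-driven} choice uses the ratios
\[
\delta_\rho(i)=\frac{\hmu_{i+1}+\rho}{\hmu_i+\rho},\qquad 1\le i\le\lfloor p/2\rfloor .
\]
If one ratio exceeds $1.5$ times each of the others, then $\hs$ is its index, and otherwise $\hs=S$.

The method then returns the variables $k$ with $\sum_{i\le\hs}\hv_{ik}^{\,2}\ge\kappa$. This set is written $\widehat{\cH}(\rho,\kappa)$ for the data-driven choice and $\widehat{\cH}_S(\kappa)$ for the over-estimated choice.

\section{Theoretical Properties}\label{sec:theory}

We work under three assumptions, in which $r,c_0,c_1,\beta$ and $K$ do not depend on $p$ or on the sample size $n$.

\begin{assumption}\label{as:hubs}
The matrix $\Theta$ has a $(\tau,c_0)$-set $\cH$ of $r$ hubs with $\tau\ge c_1p^\beta$, where $c_1>0$ and $0<\beta\le1$.
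\end{assumption}

\begin{assumption}\label{as:eigen}
For some $1\le s\le r$ and $K\ge1$, we have $\lambda_1\le K\lambda_s$ and $\lambda_{s+1}\le K\lambda_p$.
\end{assumption}

\begin{assumption}\label{as:est}
With probability at least $1-\Delta$, we have $\|\hS-\Sigma\|\le\|\Sigma\|\,\cE(n,p,\Delta)$.
\end{assumption}

For large $p$, these follow from Assumptions 2, 3 and 4 of \cite{SMZL}, respectively. We omit the condition \eqref{eq:signal}, which is part of Assumption~3 there. Define
\[
\eps=\frac{1}{30K^3},\qquad
c=\frac{\eps}{\sqrt{rc_0+1/c_1}},\qquad
\rho=4K\eps\|\Sigma\|,\qquad
\kappa=\Big(\frac{a}{2\lambda_1}\Big)^2 .
\]

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:hubs}, \ref{as:eigen} and \ref{as:est} hold, and let $p$ be large enough that $p\ge5r$ and $c_1p^\beta\ge\eps^{-2}$. If
\[
\cE(n,p,\Delta)\le c\,p^{-(1-\beta)/2},
\]
then with probability at least $1-\Delta$ both of the following hold:
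\begin{itemize}
\item[(I)] (Data-Driven $\hs$) $\hs=s$ and $\widehat{\cH}(\rho,\kappa)=\cH$;
\item[(II)] (Over-Estimated $\hs$) $\widehat{\cH}_S(\kappa)\supseteq\cH$.
\end{itemize}
\end{thm}

Theorem~\ref{thm:main} contains \cite[Theorem 2]{SMZL}, which requires the smaller error $\cE\le c\,p^{-(1-\beta)}$ and gives (I) with probability $1-2\Delta$. The exponent is halved because we compare lengths of vectors rather than their squares. Any covariance bound of the form in Assumption~\ref{as:est} can be inserted. The sample covariance gives the following result.

\begin{cor}[IPC-HD with Sample Covariance]\label{cor}
Let Assumptions \ref{as:hubs} and \ref{as:eigen} hold, with $p$ as in Theorem~\ref{thm:main}. Let $\hS$ be the unbiased sample covariance of $n$ independent, identically distributed Gaussian vectors with covariance $\Sigma$. There is a constant $C$, depending only on $r,c_0,c_1,K$, such that for $0<\Delta<1$ conclusions (I) and (II) hold with probability at least $1-\Delta$ whenever
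\[
n-1\ge C\,p^{1-\beta}\max\{p,\log\Delta^{-1}\}.
\]
\end{cor}

The corresponding requirement in \cite[Corollary 1]{SMZL} has $p^{2-2\beta}$ in place of $p^{1-\beta}$. If nothing is known about the estimator beyond Assumption~\ref{as:est}, the order of the error in Theorem~\ref{thm:main} cannot be increased.

\begin{prop}\label{prop:sharp}
Let $0<\beta\le1$ and $p^\beta\ge2$. There are precision matrices $\Theta_1$ and $\Theta_2$, with hub sets $\{1\}$ and $\{2\}$, that differ by a permutation of the variables and satisfy Assumptions \ref{as:hubs} and \ref{as:eigen} with $r=s=c_0=K=1$ and $c_1=1/2$. Their inverses satisfy $\|\Sigma_1\|=\|\Sigma_2\|=1$ and $\|\Sigma_1-\Sigma_2\|\le3p^{-(1-\beta)/2}$.
\end{prop}

The input $\hS=\Sigma_1$ thus satisfies Assumption~\ref{as:est} in both models with $\cE=3p^{-(1-\beta)/2}$. The values of $\rho$ and $\kappa$ also agree, so no function of $(\hS,\rho,\kappa)$ returns the correct hub set in both.

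\section{Discussion}\label{sec:discussion}

We have derived the recovery guarantee for IPC-HD from a bound on the single quantity $\|\Theta(I-\Pi)\|$. Lemma~\ref{lem} does not depend on how $\Pi$ is obtained, so it applies equally to projections built from approximately computed eigenvectors.

Two limits should be noted. As in \cite{SMZL}, the theorem asserts that suitable tuning parameters exist. Our values are explicit but depend on $\Theta$, and we do not analyze a data-driven choice of them. Also, Proposition~\ref{prop:sharp} concerns worst-case errors in operator norm. It is not a lower bound on the sample size, and we do not claim that Corollary~\ref{cor} is optimal.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of the Recovery Theorem}\label{sup:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
For every unit vector $y$, the lengths $\|\Theta y\|$ and $\|\Theta\Pi y\|$ differ by at most $d$. Taking $y=x$ gives the upper bound.

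For the lower bound we may assume $\Pi x\ne0$. Put $u=\Pi x/\|\Pi x\|$. The space $\mathbb{R}u\oplus\ker\Pi$ has dimension $p-s+1$, so it contains a unit vector $z$ in the span of $v_1,\dots,v_s$. Since $\Pi z=tu$ with $|t|\le1$,
\[
\lambda_s\le\|\Theta z\|\le\|\Theta\Pi z\|+d\le\|\Theta u\|+d .
\]
Multiplying by $\|\Pi x\|\le1$ gives $\lambda_s\|\Pi x\|\le\|\Theta\Pi x\|+d\le\|\Theta x\|+2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying $\Sigma$, $\hS$ and $\rho$ by a common positive factor changes neither the hypotheses nor the output, so assume $\|\Sigma\|=\lambda_p=1$. Put $E=\hS-\Sigma$ and work on the event of Assumption~\ref{as:est}. Since $\tau\ge\eps^{-2}$ and $rc_0+p/\tau\le(rc_0+1/c_1)p^{1-\beta}$, display \eqref{eq:basic} gives
\begin{equation}\label{eq:small}
1\le b\le\eps a,\qquad \lambda_1\|E\|\le\eps a,\qquad a\le\lambda_1 .
\end{equation}

\emph{Step 1: the number of components.}
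By \eqref{eq:small}, both $1/\lambda_1$ and $\|E\|$ are at most $\eps$. By Assumption~\ref{as:eigen}, the eigenvalue $1/\lambda_i$ of $\Sigma$ lies in $[0,K\eps]$ for $i\le s$ and in $[1/K,1]$ for $i>s$. Weyl's inequality gives $|\hmu_i-1/\lambda_i|\le\eps$. As $\rho=4K\eps$,
\[
\hmu_i+\rho\in[3K\eps,\,6K\eps]\quad(i\le s),\qquad
\hmu_i+\rho\in[1/K,\,2]\quad(i>s).
\]
Hence $\delta_\rho(i)\le2K$ for $i\ne s$, while $\delta_\rho(s)\ge1/(6K^2\eps)=5K$. The data-driven choice is therefore $\hs=s$.

\emph{Step 2: the approximation error.}
For $i>s$ we have $\hmu_i\ge1/K-\eps\ge1/(2K)$. Let
\[
\hP=\sum_{i\le s}\hv_i\hv_i^\top,\qquad G=\sum_{i>s}\hmu_i^{-1}\hv_i\hv_i^\top .
\]
Then $I-\hP=\hS G$ and $\|G\|\le2K$. By \eqref{eq:identity} and \eqref{eq:small},
\[
d:=\|\Theta(I-\hP)\|=\|(I+\Theta E)G\|\le2K(1+\lambda_1\|E\|)\le4K\eps a .
\]

\emph{Step 3: the threshold.}
Since $\sum_{i\le s}\hv_{ik}^{\,2}=\|\hP e_k\|^2$, variable $k$ is selected exactly when $\lambda_1\|\hP e_k\|\ge a/2$. Lemma~\ref{lem} with $\Pi=\hP$ and $x=e_k$, together with $\lambda_1\le K\lambda_s$, gives
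\begin{align*}
\lambda_1\|\hP e_k\|&\ge a-d\ge(1-4K\eps)a>a/2 &&(k\in\cH),\\
\lambda_1\|\hP e_k\|&\le K(b+2d)\le9K^2\eps a<a/2 &&(k\notin\cH).
\end{align*}
This proves (I). Finally $S\ge r\ge s$, and using more eigenvectors can only increase $\sum_i\hv_{ik}^{\,2}$. This proves (II).
\end{proof}

\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Corollary~\ref{cor}]
The matrix $\hS$ has the law of $N^{-1}\sum_{j\le N}Y_jY_j^\top$, where $N=n-1$ and the $Y_j$ are independent centered Gaussian vectors with covariance $\Sigma$. By \cite[Corollary 2]{KL}, there is an absolute constant $C_0$ such that, for $p\le t\le N$,
\[
\|\hS-\Sigma\|\le C_0\|\Sigma\|\sqrt{t/N}
\]
with probability at least $1-e^{-t}$. Take $t=\max\{p,\log\Delta^{-1}\}$ and $C=\max\{1,(C_0/c)^2\}$, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
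Let $w=1/(p^\beta+p-1)$, so that $1/(2p)\le w\le1/p$. For $j=1,2$, let $u_j$ be the unit vector whose $j$-th coordinate is $\sqrt{p^\beta w}$ and whose other coordinates are $\sqrt w$. Put $\Theta_j=I+p\,u_ju_j^\top$. Its eigenvalues are $p+1,1,\dots,1$.

With $L=p^2+2p$, the weighted degree is $1+Lp^\beta w$ at variable $j$ and $1+Lw$ elsewhere. Since $Lw\ge1$, their ratio is at least $p^\beta/2$. Finally $\Sigma_j=I-\frac{p}{p+1}u_ju_j^\top$, so
\[
\|\Sigma_1-\Sigma_2\|\le2\|u_1-u_2\|\le2\sqrt{2p^\beta w}\le3p^{-(1-\beta)/2}. \qedhere
\]
\end{proof}

\subsection{Proofs of the Population Results}\label{sup:population}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
Delete the $r$ hub rows and columns of $\Theta^2$. By Cauchy interlacing \cite[Section 4.3]{HJ}, the $i$-th largest eigenvalue of the remaining matrix is at least $\lambda_{r+i}^2$. Taking its trace and using \eqref{eq:basic},
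\[
\frac{1}{p-r}\sum_{i>r}\lambda_i^2\le b^2\le\lambda_1^2/\tau_p .
\]
Hence $\lambda_{r+1}/\lambda_1\to0$. Pass to a subsequence on which $\lambda_i/\lambda_1$ converges for every $i\le r$, and let $s$ be the last index with a positive limit.
\end{proof}

To see that a subsequence is needed, take $\Theta=\operatorname{diag}(p,p,1,\dots,1)$ for even $p$ and $\Theta=I+p(e_1+e_2)(e_1+e_2)^\top$ for odd $p$. In both cases $\{1,2\}$ is a $(p^2,1)$-set of hubs and $\lambda_3=\dots=\lambda_p=1$. The spike is at $s=2$ for even $p$ and at $s=1$ for odd $p$.

\begin{proof}[Proof of Theorem~\ref{thm:population}]
From $\alpha_k=\sum_i\lambda_i^2v_{ik}^2$ we get
\begin{equation}\label{eq:sandwich}
\lambda_s^2\,\omega_k\le\alpha_k\le\lambda_1^2\,\omega_k+\lambda_{s+1}^2 .
\end{equation}
At a hub attaining $\omega_{\min}$, the upper bound and \eqref{eq:signal} give $a^2\le(1+c_2)\lambda_1^2\,\omega_{\min}$. With \eqref{eq:basic}, this proves the third claim. The lower bound then gives, for every $k$,
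\[
\omega_k\le K^2\alpha_k/\lambda_1^2\le B\,(\alpha_k/a^2)\,\omega_{\min}.
\]
The first two claims follow, since $\alpha_k/a^2$ is at most $c_0$ for hubs and at most $1/\tau$ for non-hubs.
\end{proof}

Display \eqref{eq:sandwich} also explains why Theorem~\ref{thm:main} needs no signal condition. Under Assumption~\ref{as:eigen}, once $\tau\ge2K^2$ we have $a^2\ge\tau\lambda_p^2\ge2\lambda_{s+1}^2$. Hence $\lambda_1^2\omega_{\min}\ge\lambda_{s+1}^2$, which is \eqref{eq:signal} with $c_2=1$.

To see that $B/\tau$ cannot be replaced by $1/\tau$ in Theorem~\ref{thm:population}, let $p\ge5$ and give $\Theta$ the eigenvalues $2p,p,1,\dots,1$, with leading eigenvectors
\[
v_1=\frac{e_1+e_2}{\sqrt2},\qquad v_2=\sqrt{1-\frac1p}\;\frac{e_1-e_2}{\sqrt2}+\frac{e_3}{\sqrt p}.
\]
Then $\alpha_1=\alpha_2\ge2p^2$ and $\alpha_k\le p+1$ for $k\ge3$, so $\{1,2\}$ is a $(3p/2,1)$-set of hubs. The hypotheses of Proposition~\ref{prop:spike} and Theorem~\ref{thm:population} hold with $s=K=2$ and $c_2=1$, but $\omega_{\min}/\omega_3\le p<3p/2$.

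\end{document}
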